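# The cost of counting in sparse clustering for extremes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MUSCLE algorithm of Meyer and Wintenberger projects the largest observations onto the simplex and counts how many fall on each face. We determine how rare an extremal cluster can be if it is to be recovered from these counts, used at all levels at once. The dimension is fixed, and the data are a multivariate Pareto vector of index $\alpha$ plus an arbitrarily dependent noise with tail index at least $\gamma>\alpha$. Let $\rho=1/\alpha-1/\gamma$. For $\gamma>1$, the smallest mass recoverable from the counts has minimax order $(n^\rho\log n)^{-1/(1+\rho)}$, against $n^{-\rho\min(\alpha,1)}$ from the sample itself. For $\alpha\ge1$, counting thus multiplies the sample size needed to find clusters of mass $p$ by $1/p$, up to a power of $\log(1/p)$. For $\gamma<1$ the two orders coincide. The lower bound holds even for distinguishing asymptotic independence from a small proportion of complete dependence. The optimal order for the counts is attained by a rule based on runs of consecutive levels.

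*Keywords:* Euclidean projection onto the simplex, minimax lower bound, multivariate extremes, sparse regular variation

## 1 Introduction

This article asks how rare a group of jointly extreme coordinates can be before sparse clustering fails to find it. Let $\mathbf X\in\mathbb R^d_+$ be regularly varying with tail index $\alpha$, and let $|\cdot|$ be the $\ell^1$-norm. Given $|\mathbf X|>t$, the vector $\mathbf X/t$ converges in distribution to $Y\boldsymbol\Theta$ as $t\to\infty$. Here $\mathbb P(Y>y)=y^{-\alpha}$ for $y\geq1$, and the spectral vector $\boldsymbol\Theta$ lies in the simplex and is independent of $Y$.

For a non-empty $\beta\subset\{1,\dots,d\}$, let $C_\beta$ be the set of points of the simplex with support $\beta$. Meyer and Wintenberger (2021) describe tail dependence through $\mathbf Z=\pi(Y\boldsymbol\Theta)$, where $\pi$ is the Euclidean projection onto the simplex. The *extremal clusters* are the elements of
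$$\mathcal S^*=\{\beta:p^*(\beta)>0\},\qquad p^*(\beta)=\mathbb P(\mathbf Z\in C_\beta).$$
To estimate this set from an iid sample of size $n$, ordered by decreasing norm, Meyer and Wintenberger (2023) use the counts
$$T_{n,k}(\beta)=\sum_{j=1}^k\mathbb 1\big\{\pi(\mathbf X_{(j)}/|\mathbf X_{(k+1)}|)\in C_\beta\big\}.$$
A count may be positive although $p^*(\beta)=0$. Their algorithm MUSCLE discards such biased clusters with an Akaike-type criterion, which also selects the level $k$.

Subsequent work has refined this selection. Butsch and Fasen-Hartmann (2025) show that the Akaike criterion is inconsistent in fixed dimension, and give criteria which are consistent under assumptions on the biased clusters. Butsch and Fasen-Hartmann (2026) let the dimension grow. In these results the positive masses $p^*(\beta)$ are fixed. Moreover, all these methods see the data only through the array
$$\mathbf T_n=\big(T_{n,k}(\beta)\big)_{1\le k<n,\ \beta}.$$
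We call a possibly randomized function of $\mathbf T_n$ a *count-based procedure*. A lower bound for this class applies to every penalty, every count-driven choice of the level, and every way of combining levels.

Minimax bounds for tail parameters go back to Hall and Welsh (1984). The closest multivariate result we know is that of Zhang et al. (2023). They estimate the spectral measure of a linear factor model in Wasserstein distance, and find a regime where a two-step estimator improves on peaks over threshold. Goix et al. (2017) give upper bounds for estimating the masses of the faces by another method. To our knowledge, the information contained in $\mathbf T_n$ has not been determined.

We determine it for the recovery of $\mathcal S^*$ when $d$ is fixed and $\mathbf X=Y\boldsymbol\Theta+\boldsymbol\varepsilon$, where the noise has tail $O(x^{-\gamma})$ with $\gamma>\alpha$. Put $\rho=1/\alpha-1/\gamma$ and
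$$r_n=n^{-\rho\min(\alpha,1)},\qquad c_n=\begin{cases}(n^{\rho}\log n)^{-1/(1+\rho)}&\text{if }\gamma>1,\\ r_n&\text{if }\gamma<1.\end{cases}\tag{1.1}$$
Suppose that every extremal cluster has mass at least $p$. We prove that the boundary for uniformly consistent recovery of $\mathcal S^*$ is $p\asymp r_n$ for general procedures, and $p\asymp c_n$ for count-based procedures when $\gamma\ne1$. For $\gamma>1$ the ratio $c_n/r_n$ grows polynomially. This includes every model with $\alpha=1$, the tail index recommended for MUSCLE.

The loss occurs because $\mathbf T_n$ does not record *which* observations are counted. One observation that stays on a face over a long range of levels can be imitated by many observations that each stay briefly. A similar loss of identity occurs in infinite-server queues with unmatched arrivals and departures (Brown, 1970; Grübel and Wegener, 2011; Goldenshluger, 2018), where the goal is inference on a common service distribution. Our main task is to produce this imitation with independent observations and small noise, at all levels simultaneously.

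**Outline of the paper.** Section 2 presents the model. Section 3 gives the boundary for general procedures and the lower bound for count-based ones. Section 4 gives a count-based rule that attains this bound. All proofs are in the Supplementary Material, after the references.

## 2 Preliminaries

### 2.1 Notation

We write $[d]=\{1,\dots,d\}$, $\mathbf e_j$ for the canonical basis vectors, and $\mathbf 1=\mathbf e_1+\dots+\mathbf e_d$. Minimum and maximum are denoted by $\wedge$ and $\vee$. The function $\phi(v)=(n/v)^{1/\alpha}$ converts a level into a threshold.

The parameters $d\ge2$, $0<\alpha<\gamma<\infty$ and $\sigma\ge1$ are fixed. The constants $c,C>0$ depend only on them and may change from line to line.

### 2.2 A Pareto model with noise

For $p\in[0,1]$, let $\mathcal M(p)$ be the set of distributions of vectors $\mathbf X\in\mathbb R_+^d$ such that $|\mathbf X|$ has no atom,
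$$\mathbf X=Y\boldsymbol\Theta+\boldsymbol\varepsilon,\qquad \mathbb P(|\boldsymbol\varepsilon|>x)\le\sigma x^{-\gamma}\quad(x>0),\tag{2.1}$$
and $p^*(\beta)\ge p$ for every $\beta\in\mathcal S^*$. The pair $(Y,\boldsymbol\Theta)$ is as in the introduction, and $\boldsymbol\varepsilon$ may depend on it in any way. Since $\gamma>\alpha$, the vector $\mathbf X$ is regularly varying with spectral vector $\boldsymbol\Theta$. The class $\mathcal M(0)$ is the whole model.

The minimax risk is
$$\mathcal R_n(p)=\inf_{\widehat{\mathcal S}}\ \sup_{\mathcal M(p)}\ \mathbb P(\widehat{\mathcal S}\ne\mathcal S^*).$$
We write $\mathcal R_n^{\rm count}(p)$ when the infimum is restricted to count-based procedures.

**Example 1 (Independent coordinates).** Let the coordinates be independent, with tail $1/(dx)$ for $x\ge1/d$. Let $M$ be the largest one, $I$ its index, and $\bar F$ the survival function of $M$. Then $Y=1/\bar F(M)$ is independent of $\boldsymbol\Theta=\mathbf e_I$, and $Y-M$ is bounded. The second largest coordinate has tail $O(x^{-2})$. So (2.1) holds with $\alpha=1$, $\gamma=2$ and a suitable $\sigma$. For these parameters,
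$$r_n=n^{-1/2},\qquad c_n=n^{-1/3}(\log n)^{-2/3}.$$

### 2.3 Following an observation across thresholds

For $\mathbf x\in\mathbb R^d_+$ put
$$a_\beta(\mathbf x)=\sum_{j\in\beta}\Big(x_j-\min_{i\in\beta}x_i\Big),\qquad b_\beta(\mathbf x)=\sum_{j\in\beta}\Big(x_j-\max_{i\notin\beta}x_i\Big),$$
where an empty maximum is zero. Both functions are positively homogeneous, $d$-Lipschitz and at most $|\mathbf x|$, and $a_\beta\ge0$.

We use two facts from Meyer and Wintenberger (2021). For $0<t<|\mathbf x|$,
$$\pi(\mathbf x/t)\in C_\beta\iff a_\beta(\mathbf x)<t\le b_\beta(\mathbf x),\tag{2.2}$$
and
$$p^*(\beta)=\mathbb E\big[\big(b_\beta(\boldsymbol\Theta)_+^\alpha-a_\beta(\boldsymbol\Theta)^\alpha\big)_+\big].\tag{2.3}$$

For a given $\beta$, we say that $\mathbf x$ *covers* $t$ if $t<|\mathbf x|$ and $a_\beta(\mathbf x)<t\le b_\beta(\mathbf x)$. The thresholds covered by $\mathbf x$ form an interval, and $T_{n,k}(\beta)$ is the number of observations that cover $|\mathbf X_{(k+1)}|$.

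## 3 Asymptotic analysis of rare clusters

### 3.1 Recovery from the sample

With access to the sample, it is enough to look for one long interval.

**Proposition 1.** *Let $p_n\in(0,1]$.*

1. *If $p_n/r_n\to0$, then $\liminf_n\mathcal R_n(p_n)\ge1/2$.*
2. *If $p_n/r_n\to\infty$, then $\mathcal R_n(p_n)\to0$. This is achieved by $\{\beta:\max_i(b_\beta-a_\beta)(\mathbf X_i)>\tau_n\}$ for a suitable sequence $\tau_n$.*

### 3.2 Recovery from the counts

For $q\in[0,1]$ consider the spectral measure
$$H_q=\frac{1-q}{d}\sum_{j=1}^d\delta_{\mathbf e_j}+q\,\delta_{\mathbf 1/d}.$$
The measure $H_0$ describes asymptotic independence, and its extremal clusters are the singletons. For $0<q<1$ there is one more extremal cluster, $[d]$, with mass $q$.

**Theorem 1.** *Assume $\gamma>1$ and $0<p_n=o(c_n)$. For large $n$ there are two random distributions $P_n^0,P_n^1$ with values in $\mathcal M(p_n)$ and with the following properties.*

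1. *Their spectral measures are $H_0$ and $H_{p_n}$ respectively. Under both, the coordinates are exchangeable and $|\mathbf X|$ is exactly Pareto.*
2. *For $z\in\{0,1\}$, draw $P_n^z$ and then an iid sample of size $n$ from it. The total variation distance between the two resulting distributions of $\mathbf T_n$ tends to zero.*

*Consequently $\liminf_n\mathcal R_n^{\rm count}(p_n)\ge1/2$.*

The two hypotheses have $d$ and $d+1$ extremal clusters. The bound therefore also applies to estimating the number of extremal clusters, which is the target of the information criteria cited above.

**Remark 1 (Two extensions).** The lower bound on the risk still holds if the model is restricted to absolutely continuous distributions. It also holds for procedures that know all the ordered norms and the counts at every real threshold, provided that $Y$ in (2.1) may be replaced by a variable whose density lies between $1/2$ and $12$ times the Pareto density and eventually equals it.

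## 4 Methodology

### 4.1 Selection by runs

The following heuristic motivates the rule. Let $\gamma>1$. Near level $k$, noise contributes on average at most a constant times $k(k/n)^\rho$ to the count of a biased cluster. While this is small compared with $\log n$, the count keeps returning to zero as $k$ varies. This lasts until $k\asymp1/c_n$. In contrast, a single observation from an extremal cluster can keep its count positive over a long range of levels.

We therefore select clusters by the length of their runs of positive counts. The required length increases with the level, so that the rule also finds clusters whose mass comes from many short intervals.

> **Algorithm 1.**
> **Data:** the array $\mathbf T_n$ and a number $K\in[1,n/2)$.
> Say that $\beta$ has a *run from $k$* if $T_{n,j}(\beta)>0$ for every integer $j\in[k,k+k^2/K]$.
> **Output:** the set $\widehat{\mathcal S}_K$ of clusters that have a run from some integer $k\in[1,K]$.

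### 4.2 Optimality

**Theorem 2.** *Assume $\gamma\ne1$, and let $K=K_n\to\infty$ with $Kc_n\to0$.*

1. *Uniformly over $\mathcal M(0)$, $\ \mathbb P(\widehat{\mathcal S}_K\subset\mathcal S^*)\to1$.*
2. *If also $Kp_n\to\infty$, then uniformly over $\mathcal M(p_n)$, $\ \mathbb P(\widehat{\mathcal S}_K=\mathcal S^*)\to1$.*

No regularity of the spectral measure is required. In particular, it may place mass arbitrarily close to the boundary of a face.

**Corollary 1.** *Assume $\gamma\ne1$ and let $p_n\in(0,1]$. Then $\mathcal R_n^{\rm count}(p_n)\to0$ if $p_n/c_n\to\infty$, and $\liminf_n\mathcal R_n^{\rm count}(p_n)\ge1/2$ if $p_n/c_n\to0$.*

The first claim is Theorem 2 with $K=(p_nc_n)^{-1/2}$. The second is Theorem 1 if $\gamma>1$, and Proposition 1 if $\gamma<1$.

**Remark 2 (Sample sizes).** Let $\alpha\ge1$. Solving $r_n=p$ and $c_n=p$ gives the critical sample sizes
$$n\asymp p^{-1/\rho}\ \text{ from the sample},\qquad n\asymp\frac{p^{-1-1/\rho}}{(\log(1/p))^{1/\rho}}\ \text{ from the counts}.$$
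With the parameters of Example 1, these are $p^{-2}$ and $p^{-3}/\log^2(1/p)$.

## 5 Conclusion

In model (2.1) with $\gamma>1$, no count-based refinement of MUSCLE recovers clusters of mass $o(c_n)$ uniformly, and the run rule reaches this limit. Proposition 1 shows that the same projection does polynomially better when each observation is followed across thresholds.

These are minimax statements in fixed dimension. The least favourable distributions depend on $n$, so there is no conflict with consistency theorems for a fixed distribution. We have not determined the sharp constants, the count boundary at $\gamma=1$, or the finite-sample performance of the two rules.

---

# Supplementary Material: Proofs

Throughout, $n$ is large and $p=p_n$. "With high probability" means with probability tending to one, uniformly over the class considered.

## S.1 Proof of Proposition 1

**1. Lower bound.** Put $(q,g)=(p,1)$ if $\alpha\le1$, and $(q,g)=(1,p)$ otherwise. Take $I$ uniform on $[d]$ and $B$ Bernoulli with parameter $q$, with $Y,I,B$ independent. Let
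$$\boldsymbol\Theta=\mathbf e_I+Bg(\mathbf 1/d-\mathbf e_I),\qquad \mathbf X^1=Y\boldsymbol\Theta.$$
By (2.3), the cluster $[d]$ has mass $q(1-(1-g)^\alpha)\in[p,(\alpha\vee1)p]$, and the singletons share the rest equally. So the distribution of $\mathbf X^1$ is in $\mathcal M(p)$.

Define $\tau$ by $q(2g)^\gamma\tau^{\gamma-\alpha}=1$. Let $\mathbf X^0=\mathbf X^1$ if $Y\le\tau$, and $\mathbf X^0=Y\mathbf e_I$ otherwise. Then
$$\mathbb P(|\mathbf X^0-Y\mathbf e_I|>x)\le q(2g/x)^\alpha\,\mathbb 1\{x<2g\tau\}\le x^{-\gamma}.$$
So the distribution of $\mathbf X^0$ is in $\mathcal M(p)$, with spectral measure $H_0$. The two samples differ with probability at most
$$nq\tau^{-\alpha}=n(2gq^{1/\alpha})^{1/\rho}=2^{1/\rho}(p/r_n)^{1/(\rho(\alpha\wedge1))}\to0.$$
Since their sets $\mathcal S^*$ differ, the two error probabilities of any procedure add up to at least $1-o(1)$.

**2. Upper bound.** Since $n^{1-\alpha/\gamma}p^{\alpha\vee1}=(p/r_n)^{\alpha\vee1}\to\infty$, we can choose $\tau_n$ with
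$$\tau_nn^{-1/\gamma}\to\infty,\qquad np^{\alpha\vee1}\tau_n^{-\alpha}\to\infty.$$
With high probability $2d\max_i|\boldsymbol\varepsilon_i|\le\tau_n$. Then $(b_\beta-a_\beta)(\mathbf X_i)$ is within $\tau_n$ of $Y_i(b_\beta-a_\beta)(\boldsymbol\Theta_i)$ for all $i$ and $\beta$.

Put $\Delta=(b_\beta-a_\beta)_+(\boldsymbol\Theta)\in[0,1]$. If $p^*(\beta)=0$, then $\Delta=0$ almost surely and $\beta$ is not selected.

If $p^*(\beta)\ge p$, then (2.3) gives $p\le\mathbb E\Delta^\alpha$ for $\alpha\le1$, and $p\le\alpha\mathbb E\Delta$ for $\alpha>1$. In both cases $\mathbb E\Delta^\alpha\ge cp^{\alpha\vee1}$. Hence
$$n\mathbb P(Y\Delta>2\tau_n)=n(2\tau_n)^{-\alpha}\mathbb E\Delta^\alpha\to\infty,$$
and $\beta$ is selected with high probability. ∎

## S.2 Proof of Theorem 1

We use the classical comparison of two priors (see Tsybakov, 2009, Chapter 2).

**1. A grid of levels.** Fix $\kappa\in(0,1/12]$ with $2(48\kappa/\alpha)^\gamma\le1/4$. Define $v_0$ by $\kappa v_0^{1+\rho}n^{-\rho}=5\log n$, so that $v_0\asymp1/c_n$. Set
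$$m_j=\lfloor\kappa v_{j-1}^{1+\rho}n^{-\rho}\rfloor,\qquad v_j=v_{j-1}+m_j,$$
and stop at the first $J$ with $v_J\ge n/\log n$. For $1\le j\le J$ we have $4\log n\le m_j\le\kappa v_{j-1}$, and
$$v_{j-1}^{-\rho}-v_j^{-\rho}\ge\rho m_jv_j^{-1-\rho}\ge cn^{-\rho}.$$
Summing gives $J\le C(n/v_0)^\rho\le Cv_0$. The definition of $m_j$ also gives $v_j/m_j\le C(n/v_0)^\rho\le Cv_0$. Therefore
$$pv_0\to0,\qquad pJ\to0,\qquad\max_j\ pv_j/m_j\to0.\tag{S.1}$$

**2. A family of distributions.** Take $q\in\{0,p\}$ and $\lambda=(s_j,l_j)_{j\le J}$ with $s_j,l_j\in[m_j,3m_j]$. Put
$$w_0=v_0,\qquad w_j=w_{j-1}+\frac{s_j+l_j}{1-q},\qquad t_j=\phi(w_j),\qquad t_{J+1}=t_J.$$
Since $q\le1/2$, we have $w_j-w_{j-1}\le12m_j$ and $v_j\le w_j\le12v_j$. In particular $w_j\le2w_{j-1}$ and $w_J\le24n/\log n$. We call $(t_j,t_{j-1}]$ the *$j$-th window*.

Take $Y,I,B$ independent, with $I$ uniform on $[d]$ and $B$ Bernoulli with parameter $q$. Define a variable $D\le Y$ as follows.

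- If $B=1$, the observation is *rare*, and $D=Y\wedge t_J$.
- If $B=0$ and $Y$ is in window $j$, toss an independent coin. With probability $s_j/(s_j+l_j)$ the observation is *short*, and $D=t_j$. Otherwise it is *long*, and $D=t_{j+1}$.
- In all other cases, $D=Y$.

Let $P_{\lambda,q}$ be the distribution of
$$\mathbf X=D\,\mathbf e_I+(Y-D)\mathbf 1/d.$$
It is exchangeable, and $|\mathbf X|=Y$. By (2.2), the vector $\pi(\mathbf X/t)$ lies in $C_{[d]}$ for $D<t<Y$, and in $C_{\{I\}}$ for $t<D$.

We check (2.1) with $\boldsymbol\Theta=B\mathbf 1/d+(1-B)\mathbf e_I$, which is independent of $Y$ and has distribution $H_q$. If $B=0$, then $|\boldsymbol\varepsilon|\le2(Y-D)$. The mean value theorem gives
$$t_{j-1}-t_j\le\frac{12m_j\,\phi(w_{j-1})}{\alpha w_{j-1}}\le\frac{12\kappa}{\alpha}\Big(\frac n{w_{j-1}}\Big)^{1/\gamma},$$
and the last bound also holds for $t_j-t_{j+1}$. In window $j$ we have $n/w_{j-1}\le2Y^\alpha$. Thus $|\boldsymbol\varepsilon|\le(48\kappa/\alpha)(2Y^\alpha)^{1/\gamma}$ when $B=0$, and
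$$\mathbb P(B=0,\ |\boldsymbol\varepsilon|>x)\le x^{-\gamma}/4.$$
If $B=1$, then $|\boldsymbol\varepsilon|\le2(Y\wedge t_J)$, where $t_J\le(\log n)^{1/\alpha}$. Since $p=o(c_n)$,
$$\mathbb P(B=1,\ |\boldsymbol\varepsilon|>x)\le2^\gamma p\,t_J^{\gamma-\alpha}x^{-\gamma}\le x^{-\gamma}/4.$$
Hence $P_{\lambda,q}\in\mathcal M(p)$.

**3. What the counts record.** Let $N_0$ be the number of observations with $Y>t_0$. None of them is rare, except on an event of probability at most $pv_0$, which we discard.

Let $S_j,L_j,R_j$ be the numbers of short, long and rare observations in window $j$, and let $L_0=0$. Define
$$N_j=S_j+L_j+R_j\quad(1\le j\le J),\qquad E_j=S_j+L_{j-1}\quad(1\le j<J).\tag{S.2}$$
Thus $E_j$ is the number of observations with $D=t_j$. Write $\xi=(N_0,\dots,N_J,E_1,\dots,E_{J-1})$.

At level $k$, almost surely, the observations counted in singletons are those with $D_i>Y_{(k+1)}$. Let $F_k$ be their number. The other $k-F_k$ are counted in $[d]$. If $Y_{(k+1)}$ is in window $j$, then
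$$F_k=N_0+E_1+\dots+E_{j-1}.$$
If it is in no window, then $F_k=k$. The numbers $N_0,\dots,N_J$ determine which case occurs. So $(F_k)_k$ is a function of $\xi$.

Order the observations by decreasing $D$, breaking ties by $Y$. In this order, their labels $I$ are iid uniform and independent of $\xi$. The singleton counts at level $k$ are the frequencies of the first $F_k$ labels.

Hence $\mathbf T_n$ is obtained from $\xi$ by a randomization that does not depend on $(\lambda,q)$. It suffices to compare the distributions of $\xi$.

**4. Poisson approximation.** The total variation distance between $\mathrm{Bin}(n,u)$ and $\mathrm{Poi}(nu)$ is at most $u$ (Barbour and Hall, 1984). We apply this to the number of observations with $Y>t_J$, and split that number multinomially.

At a cost of at most $w_J/n\le24/\log n$, uniformly in $(\lambda,q)$, we may thus take $N_0$ and all the $S_j,L_j,R_j$ to be independent Poisson variables. Their means are
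$$v_0,\qquad s_j,\qquad l_j,\qquad \mu_j=\frac q{1-q}(s_j+l_j).\tag{S.3}$$

**5. The two priors.** For $j\le J$, take unit-rate Poisson processes $\Pi_j,\Pi_j'$ on $(0,\infty)$ and a Poisson variable $\bar R_j$ with mean $\bar\mu_j=5m_jp/(1-p)$, all independent. Put $M_0=0$ and $M_j=\bar R_1+\dots+\bar R_j$.

Let $\Gamma_j(i)$ be the minimum of $2m_j$ and the $i$-th point of $\Pi_j$, with $\Gamma_j(i)=0$ for $i\le0$. Define $\Gamma_j'(i)$ from $\Pi_j'$ in the same way. The random parameters $\lambda^1,\lambda^0$ are
$$\begin{aligned}
s_j^1&=3m_j,& l_j^1&=3m_j-\Gamma_j'(m_j),\\
s_j^0&=3m_j-\Gamma_j(M_{j-1}),\qquad& l_j^0&=3m_j-\Gamma_j'(m_j-M_j).
\end{aligned}$$
They lie in $[m_j,3m_j]$. Set $P_n^0=P_{\lambda^0,0}$ and $P_n^1=P_{\lambda^1,p}$. The first assertion of the theorem follows from Step 2.

**6. The coupling.** For $z\in\{0,1\}$ put
$$S_j^z=\Pi_j(3m_j-s_j^z,\,3m_j],\qquad L_j^z=\Pi_j'(3m_j-l_j^z,\,3m_j].$$
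Given $(\bar R_j)_j$, the left endpoints are stopping times bounded by $2m_j$. By the strong Markov property, for each $z$ and given $\lambda^z$, the variables $S_j^z,L_j^z$ are independent Poisson with means $s_j^z,l_j^z$.

Use the same independent variable $N_0$ under both hypotheses, and put $R_j^0=0$ and $R_j^1=\bar R_j$. For $z=0$ this is exactly the mixture of the models (S.3).

For $z=1$ the only discrepancy is that, given $\lambda^1$, the variable $R_j^1$ has mean $\bar\mu_j$ instead of $\mu_j$. The Kullback–Leibler divergence of $\mathrm{Poi}(\mu_j)$ from $\mathrm{Poi}(\bar\mu_j)$ is at most $(\mu_j-\bar\mu_j)^2/\bar\mu_j$. The $m_j$-th point of $\Pi_j'$ has mean and variance $m_j$, so
$$\mathbb E\frac{(\mu_j-\bar\mu_j)^2}{\bar\mu_j}=\frac p{1-p}\cdot\frac{\mathbb E(\Gamma'_j(m_j)-m_j)^2}{5m_j}\le p.$$
By Pinsker's inequality and (S.1), this discrepancy costs at most $\sqrt{pJ/2}\to0$ in total variation.

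Now consider the event that, for every $j\le J$,
$$M_j\le m_j,\qquad\Pi_j(0,2m_j]\ge m_j,\qquad\Pi_j'(0,2m_j]\ge m_j.$$
Chernoff's bound gives $\mathbb P(\mathrm{Poi}(2m)<m)\le(2/e)^m$. By (S.1) we have $\mathbb EM_j\le10pv_j\le m_j/4$, so
$$\mathbb P(M_j>m_j)\le2^{-m_j}e^{m_j/4}\le(2/e)^{m_j}.$$
The event therefore fails with probability at most $3n(2/e)^{4\log n}\to0$.

On this event the truncations at $2m_j$ have no effect, and
$$S_j^0=S_j^1-M_{j-1},\qquad L_j^0=L_j^1+M_j.$$
It follows that
$$S_j^0+L_j^0=S_j^1+L_j^1+\bar R_j,\qquad S_j^0+L_{j-1}^0=S_j^1+L_{j-1}^1.$$
By (S.2), the two vectors $\xi$ are equal. This proves the second assertion.

The two priors have different sets $\mathcal S^*$. So the two average error probabilities of any count-based procedure add up to at least $1-o(1)$. ∎

## S.3 Proof of Remark 1

For the first extension, add to $\mathbf X$ an independent vector uniform on $[0,\delta]^d$. Step 2 gave the tail bound $x^{-\gamma}/2$, so (2.1) still holds for small $\delta$. Almost surely the original norms are distinct, and $Y_j\ne D_i$ for $i\ne j$. By (2.2), the array $\mathbf T_n$ is then unchanged for all sufficiently small $\delta$. It remains to choose $\delta=\delta_n$ so that it changes with probability $o(1)$ under both mixtures.

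For the second extension, use the fixed thresholds $t_j=\phi(v_j)$. Give $nY^{-\alpha}$ density $1/n$ on $(0,v_0)$. Spread mass $(w_j-w_{j-1})/n$ uniformly on $[v_{j-1},v_j)$, and spread the remaining mass uniformly on $[v_J,n)$. This density lies in $[1/(2n),12/n]$.

For $B=0$, Step 2 now gives $|\boldsymbol\varepsilon|\le(4\kappa/\alpha)(2Y^\alpha)^{1/\gamma}$. Since $\mathbb P(Y>y)\le12y^{-\alpha}$ and $12\le12^\gamma$, the tail bound is preserved. The bound for $B=1$ also persists for large $n$.

The distribution of $\xi$ is unchanged. Given $\xi$, the ordered norms now have a distribution free of $(\lambda,q)$. Together with $\xi$ and the ordered labels, they determine the counts at every threshold. Steps 4–6 apply unchanged. ∎

## S.4 Preliminaries for Theorem 2

There are finitely many clusters, so we fix $\beta$ and write $a=a_\beta(\boldsymbol\Theta)$ and $b=b_\beta(\boldsymbol\Theta)$. Put $\rho'=\rho(\gamma\wedge1)$ and $\Lambda=K(K/n)^{\rho'}$.

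For $\gamma>1$ one has $1<\alpha(1+\rho)<\gamma$, and in particular $c_n\ge r_n$ for large $n$. The condition $Kc_n\to0$ therefore gives
$$Kr_n\to0,\qquad K(\sqrt K/n)^{\rho'}\to0,\qquad\Lambda=\begin{cases}o(\log n)&\text{if }\gamma>1,\\ o(1)&\text{if }\gamma<1.\end{cases}\tag{S.4}$$

Let $W_k=n|\mathbf X_{(k+1)}|^{-\alpha}$, which increases with $k$. By (2.1), $t^\alpha\mathbb P(|\mathbf X|>t)\to1$ uniformly over the model. So for $v\le10K$, the number of norms above $\phi(v)$ is binomial with mean $v(1+o(1))$. Apply Chebyshev's inequality along a geometric grid of ratio $1.1$ starting at $K^{1/4}/2$. The error probabilities sum to $O(K^{-1/4})$, so the event
$$\Omega_n=\{k/2\le W_k\le2k\ \text{ for all integers }k\in[K^{1/4},4K]\}$$
holds with high probability. On $\Omega_n$, by monotonicity,
$$W_k<x\ \Longrightarrow\ k<2x\qquad(K^{1/4}\le x\le K).\tag{S.5}$$

**Lemma 1.** *For an event $\mathcal E$ and $t\ge1$, let $e(t,\mathcal E)=\mathbb E[(|\boldsymbol\varepsilon|\wedge t)\mathbb 1_{\mathcal E}]$. If $\gamma>1$, then $e(t,\mathcal E)\le C\,\mathbb P(\mathcal E)^{1-1/\gamma}$. If $\gamma\ne1$ and $\mathbb P(\mathcal E)\le Ct^{-\alpha}$, then $e(t,\mathcal E)\le Ct^{1-\alpha-\alpha\rho'}$.*

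*Proof.* We have $e(t,\mathcal E)\le\int_0^t\min(\mathbb P(\mathcal E),\sigma x^{-\gamma})\,dx$. This is at most $C\,\mathbb P(\mathcal E)^{1-1/\gamma}$ for $\gamma>1$, and at most $Ct^{1-\gamma}$ for $\gamma<1$. Both claims follow. ∎

**Lemma 2.** *Assume $p^*(\beta)=0$ and $t\ge2$. Let $\mathcal E$ be an event determined by $(Y,\boldsymbol\Theta,\boldsymbol\varepsilon)$, and let primes denote an independent copy. Then*
$$\mathbb P\big(\mathbf X\text{ covers }|\mathbf X'|,\ |\mathbf X'|>t,\ \mathcal E\cap\mathcal E'\big)\le Ct^{-\alpha-1}e(t,\mathcal E).$$

*Proof.* By (2.3), $b\le a$ almost surely. Put $A=Ya$. The Lipschitz property gives
$$\mathbf X\text{ covers }u\ \Longrightarrow\ |u-A|\le d|\boldsymbol\varepsilon|.\tag{S.6}$$
On $(1,\infty)$, both $A$ and $Y'$ have densities bounded by $\alpha u^{-\alpha-1}$. On the event considered, both norms exceed $t$. Put $\zeta=|\boldsymbol\varepsilon|\vee|\boldsymbol\varepsilon'|$.

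The case $\zeta>t/(2d)$ contributes at most
$$2\,\mathbb P(|\mathbf X|>t)\,\mathbb P\big(\mathcal E,\ |\boldsymbol\varepsilon|>t/(2d)\big)\le Ct^{-\alpha-1}e(t,\mathcal E).$$
Otherwise $A,Y'>t/2$ and $|A-Y'|\le2d\zeta$. If $\zeta=|\boldsymbol\varepsilon|$, condition on the first observation and integrate over $Y'$. If $\zeta=|\boldsymbol\varepsilon'|$, condition on the second and integrate over $A$. Each case contributes at most $Ct^{-\alpha-1}e(t,\mathcal E)$. ∎

## S.5 Proof of Theorem 2, part 1

Assume $p^*(\beta)=0$. The set $\widehat{\mathcal S}_K$ increases with $K$, so we may assume $K\ge1/(c_n\log n)$.

**1. Small levels.** Let $v=2^i\sqrt K\le2K$ with $i\ge0$. Consider a run from $k\le K$, where $k\in(v/2,v]$ if $i\geq1$ and $k\le v$ if $i=0$. It contains at least $v^2/(4K)$ levels, none above $2v$. On $\Omega_n$ it thus yields at least $v^2/(4K)$ ordered pairs of observations in which the first covers the norm of the second, and that norm exceeds $t=\phi(5v)$.

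By Lemmas 1 and 2 with $\mathcal E=\{|\mathbf X|>t\}$, the expected number of such pairs is at most $Cv^2(v/n)^{\rho'}$. Markov's inequality and summation over $i$ give, for $\sqrt K\le K'\le K$,
$$\mathbb P(\Omega_n,\ \text{there is a run from some }k\le K')\le C\Lambda(K'/K)^{\rho'}.$$
If $\gamma<1$, taking $K'=K$ finishes the proof. If $\gamma>1$, take $K'=K(\log n)^{-1/\rho}$. The bound tends to zero by (S.4), and it remains to treat $K'<k\le K$.

**2. Blocks of thresholds.** Let $\gamma>1$. For $1\le i\le256(\log n)^{1/\rho}$ put
$$u_i=\phi(128K/i),\qquad\mathcal B_i=(u_i,u_{i+1}],\qquad\nu_i=n\mathbb P(Y\in\mathcal B_i)=\frac{128K}{i(i+1)}.$$
Let $\ell=n^{1/\gamma}\log n$. Since $n\mathbb P(|\boldsymbol\varepsilon|>\ell)\to0$, with high probability every noise has norm at most $\ell$.

The length of $\mathcal B_i$ has order $u_i/i=n^{1/(\alpha(1+\rho))+o(1)}$. As $\alpha(1+\rho)<\gamma$, there is a fixed $\delta>0$ such that every block has length at least $n^\delta\ell$, every $\nu_i$ is at least $n^\delta$, and $K/n\le n^{-\delta}$.

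Fix $i$. Call an observation a *probe* if $|\boldsymbol\varepsilon|\le\ell$ and $|\mathbf X|\in\mathcal B_i$. The expected number of probes is $\nu=\nu_i(1+o(1))$. So there are at most $2\nu_i$ probes, except with probability $O(n^{-\delta})$.

**3. Every block contains an uncovered norm.** We use a second moment argument, as is usual for vacancy in random coverings (Hall, 1988). Let $Q$ be the number of probes whose norm is not covered by any observation with $|\boldsymbol\varepsilon|\le\ell$. For $u\in\mathcal B_i$ put
$$\psi(u)=\mathbb P(|\boldsymbol\varepsilon|\le\ell,\ \mathbf X\text{ covers }u).$$
Then $\psi(u)\le\mathbb P(|\mathbf X|>u_1)\le Cn^{-\delta}$.

Let $\mathcal E$ be the event that $Y$ or $A$ is within $d\ell$ of $\mathcal B_i$. It has probability at most $C\nu/n$. It holds for every probe. By (S.6), it also holds for every observation with $|\boldsymbol\varepsilon|\le\ell$ that covers a point of $\mathcal B_i$. Lemmas 1 and 2 give
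$$n\,\mathbb E[\psi(|\mathbf X|)\mid\text{probe}]\le Cn\,u_i^{-\alpha-1}(n/\nu)^{1/\gamma}\le C\Lambda\,i^{2/\gamma-1-1/\alpha}\le C\Lambda.$$
By Jensen's inequality and (S.4),
$$\mathbb EQ=\nu\,\mathbb E\big[(1-\psi(|\mathbf X|))^{n-1}\mid\text{probe}\big]\ge\nu e^{-C\Lambda}=\nu n^{-o(1)}.$$

The expected number of pairs of probes whose norms are within $2d\ell$ of each other is at most $C\nu^2n^{-\delta}$. If two probes have norms $u,u'$ farther apart, then by (S.6) no observation with $|\boldsymbol\varepsilon|\le\ell$ covers both. The conditional probability that both are counted in $Q$ is then at most
$$(1-\psi(u)-\psi(u'))^{n-2}\le(1-\psi(u))^{n-2}(1-\psi(u'))^{n-2}.$$
Thus
$$\mathbb E[Q(Q-1)]\le(1+Cn^{-\delta})(\mathbb EQ)^2+C\nu^2n^{-\delta}.$$
Chebyshev's inequality gives $\mathbb P(Q=0)\le n^{-\delta+o(1)}$. By a union bound, with high probability every block $\mathcal B_i$ contains at most $2\nu_i$ norms, at least one of which is uncovered.

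**4. Conclusion.** Work on this event and on $\Omega_n$, and suppose there is a run from $k\in(K',K]$. Its levels $j$ satisfy $k/2\le W_j\le4k$. So its thresholds lie in blocks with
$$i\le256(\log n)^{1/\rho},\qquad i+1\ge32K/k.$$
Each such block contains at most $2\nu_i\le k^2/(2K)$ norms.

The thresholds of the run are more than $k^2/K$ consecutive norms. They therefore meet at least three blocks, and include all the norms of one block. One of these is uncovered, a contradiction. ∎

## S.6 Proof of Theorem 2, part 2

Assume $p^*(\beta)\ge p$ and $Kp\to\infty$. In view of part 1, it suffices to show that $\beta$ is selected with high probability.

**1. The intervals without noise.** Put $h=1-(a/b)^\alpha$ if $b>a$, and $h=0$ otherwise. By (2.3), $p^*(\beta)=\mathbb E[b_+^\alpha h]$. The variable $V=nY^{-\alpha}$ is uniform on $(0,n)$. When $h>0$, define
$$U=n(Yb)^{-\alpha},\qquad\mathcal I=[U(1+h/3),\ U(1+2h/3)].$$
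Given $\boldsymbol\Theta$, the variable $U$ has density $b^\alpha/n$ on $(0,n)$. Moreover $Yb=\phi(U)$ and $Ya\le\phi(U(1+h))$.

If $V_j\in\mathcal I_i$, then $Y_j$ lies between $\phi(U_i(1+h_i))$ and $\phi(U_i)$, at distance at least $ch_i\phi(U_i)$ from each. By the Lipschitz property, there is a constant $c_*>0$ such that
$$V_j\in\mathcal I_i\quad\text{and}\quad|\boldsymbol\varepsilon_i|\vee|\boldsymbol\varepsilon_j|\le c_*h_i\phi(U_i)\tag{S.7}$$
together imply that $\mathbf X_i$ covers $|\mathbf X_j|$ and that $|\mathbf X_j|>\phi(2U_i)$.

We distinguish two cases, according to whether long or short intervals carry the mass of $\beta$.

**2. Long intervals.** Suppose that $\mathbb E[b_+^\alpha h\,\mathbb 1\{h\ge\sqrt p\}]\ge p/2$. An observation satisfies
$$h\ge\sqrt p,\qquad hK/256\le U\le hK/128$$
with probability at least $Kp/(512n)$. With high probability, some observation with index $i\le n/2$ does. Choose the first one and condition on the first half of the sample.

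We have $h_iU_i\ge Kp/256\to\infty$. The number of $j>n/2$ with $V_j\in\mathcal I_i$ is binomial with mean at least $h_iU_i/6$. With high probability it is at least $h_iU_i/7$.

Since $1/K\le h_i\le1$,
$$h_i\phi(U_i)\ge h_i^{1-1/\alpha}(n/K)^{1/\alpha}\ge n^{1/\gamma}(Kr_n)^{-1/(\alpha\wedge1)}.$$
By (2.1) and (S.4), with high probability all the noises satisfy the bound in (S.7). Then $\mathbf X_i$ covers at least $h_iU_i/7$ norms.

The levels whose thresholds are covered by $\mathbf X_i$ are consecutive. The first one, $k$, satisfies $W_k<2U_i$, so $k<4U_i\le K$ by (S.5). Finally,
$$k^2/K+1\le h_iU_i/8+1\le h_iU_i/7.$$
So $\beta$ has a run from $k$.

**3. Short intervals.** Otherwise $p':=\mathbb E[b_+^\alpha h\,\mathbb 1\{h<\sqrt p\}]\ge p/2$. Put $v=\sqrt K/8$. For $i\le n/2<j$, let
$$\chi_{ij}=\mathbb 1\{0<h_i<\sqrt p,\ v\le U_i\le2v,\ V_j\in\mathcal I_i\},\qquad G=\sum_{i\le n/2<j}\chi_{ij}.$$
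Direct integration gives $\mathbb E\chi_{ij}=p'v^2/(2n^2)$, so $\mathbb EG\ge cKp'$. Integrating over $V_j$ and over $U_i$ respectively gives
$$\mathbb E[\chi_{ij}\mid Y_i,\boldsymbol\Theta_i,\boldsymbol\varepsilon_i]\le\frac{vh_i}n,\qquad\mathbb E[\chi_{ij}\mid\boldsymbol\Theta_i,Y_j,\boldsymbol\varepsilon_j]\le\frac{2v(b_i)_+^\alpha h_i}n.\tag{S.8}$$
Terms with disjoint indices are independent, so $\operatorname{Var}G\le(1+v\sqrt p+2vp')\,\mathbb EG$. Therefore
$$\mathbb P(G=0)\le C(Kp)^{-1/2}\to0.$$

It remains to control the noise in the pairs with $\chi_{ij}=1$. Put $t=\phi(4v)$. Such a pair has $Y_i,Y_j>t$ and $\phi(U_i)>t$. If it violates (S.7), then
$$h_i\le C(|\boldsymbol\varepsilon_m|\wedge t)/t\qquad\text{for }m=i\text{ or }m=j.$$
Use the first bound in (S.8) when $m=i$, and the second when $m=j$. By Lemma 1 and (S.4), the expected number of violating pairs is at most
$$Cnv\,t^{-1}e(t,\{Y>t\})\le CK(\sqrt K/n)^{\rho'}\to0.$$

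So with high probability some pair with $\chi_{ij}=1$ satisfies (S.7). It gives a level $k$ with $T_{n,k}(\beta)>0$ and $W_k<4v$. By (S.5), $k<\sqrt K$. Then $k^2/K<1$, and this single level is a run from $k$. ∎
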